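# The Least Connectivity that Sustains Anti-Persistence in the Networked Binary-Agent-Resource Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo, Chan, Hui and Johnson estimated the connectivity above which the networked Binary-Agent-Resource model becomes anti-persistent. We determine how far that connectivity can be lowered. We take an infinite population without dominant hubs, zero initial scores, a fixed resource fraction $\ell\in(1/2,1)$, and memory $m\to\infty$. Their criterion asks for a mean degree $c$ with $\ln c\sim I(\ell)2^m$, where $I$ is the rate function of a fair coin. We prove that the least mean degree giving equally frequent outcomes, over all degree distributions and all initial histories, satisfies $\ln c\sim(2/e)I(\ell)2^m(\log_2m)/m$. A classical random network started from the all-zero history attains this value. The proof also settles a conjecture of Cooper and Heitsch: the discrepancy of the lexicographically least de Bruijn sequence of order $n$ is asymptotic to $2^n(\log_2n)/(en)$.

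PACS Nos.: 02.50.Le, 05.65.+b, 02.10.Ox

## I. Introduction

Arthur's bar problem [1], the Minority Game [2] and the Binary-Agent-Resource (B-A-R) model [3] describe agents who compete for a limited resource using the last $m$ outcomes. A characteristic state of these models is anti-persistence, in which the outcomes following any given history alternate. The system then runs along an Eulerian trail in history space [4]. At high resource levels, this state appears when enough agents share strategies through a network [5].

Lo, Chan, Hui and Johnson [6] described the state through the number $\kappa$ of histories that have occurred an odd number of times. The strategies fall into $\kappa+1$ ranks, and the crowd weakens as $\kappa$ grows. They estimated the critical connectivity by requiring the crowd to over-use the resource even at $\kappa=2^m$. For a large population, this requires a mean degree $c$ with
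$$\ln c\sim I(\ell)\,2^m,\qquad I(\ell)=\ln2+\ell\ln\ell+(1-\ell)\ln(1-\ell),$$
where $\ell$ is the resource per agent. The same authors later studied the transitions of the unconnected model, and observed only tiny shifts with the initial history at small $m$ [7].

Here we ask how much connectivity is unavoidable when both the degree distribution and the initial history may be chosen. For the infinite population with zero initial scores defined in Sec. II, the answer is
$$\ln c_{\min}\sim\frac2e\,I(\ell)\,\frac{2^m\log_2m}{m}\qquad(m\to\infty).\tag{1}$$
The upper bound gives exact anti-persistence from the first turn. The lower bound excludes even a limiting frequency $1/2$ for the two outcomes.

The problem reduces to finding the smallest possible peak of $\kappa$. From the all-zero history, the outcomes form Martin's greedy de Bruijn sequence [8], and the peak is its discrepancy. Answering a question of Graham, Cooper and Heitsch [9] proved that this discrepancy has order $2^n(\log n)/n$, where $n=m+1$. Their Conjecture 1 states that the ratio converges. We know of no earlier proof. We find the limit, and show that no other initial history gives a smaller constant.

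Several ideas are borrowed. The use of last exits comes from the theory of rotor walks [10,11]. The function $q\ln(1/q)$ below is familiar from the "tribes" example of Ben-Or and Linial [12]. The theorem of Kahn, Kalai and Linial [13] explains the order $(\log n)/n$, but does not give our constant. Section IV uses an encoding in the manner of Razborov [14], and sequential conditioning in the manner of Boppana and Spencer [15].

Section II defines the model. Section III describes the ranking patterns reached from any initial history, and Sec. IV gives the probability estimates needed to count their ranks. The smallest peak of $\kappa$ is found in Sec. V and applied to the connectivity in Sec. VI. Section VII discusses the range of validity.

## II. The Networked B-A-R Model

There are $N$ agents and a resource level $L=\ell N$, with $1/2<\ell<1$. At each turn every agent chooses 1 (use the resource) or 0. The outcome is 1 if at most $L$ agents choose 1, and 0 otherwise. The history $\mu\in\{0,1\}^m$ lists the last $m$ outcomes. The initial history is $w$, and $|w|$ is its number of ones.

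A strategy $a$ assigns an action $a_\mu$ to each history. Each agent holds $s$ independent uniform strategies. Scores start at zero and change by $+1$ for a correct prediction and $-1$ for a wrong one. An agent with $k$ neighbors follows the best of the $K=s(k+1)$ strategies that it sees, choosing uniformly among ties.

Let $x_\mu$ be the number of outcomes 1 minus the number of outcomes 0 that have followed $\mu$. Strategies are then ranked by $x\cdot a$.

We let $N\to\infty$ at fixed $m$. The degree distribution tends to a law $Y(k)$ of mean $c$. We assume that there are no dominant hubs, meaning $\sum_i(k_i+1)^2=o(N^2)$. A classical random network with $p=c/N$ qualifies, with Poisson $Y$.

Let $a$ be the strategy followed by an agent whose degree has law $Y$, and put $F_\mu(x)=\Pr(a_\mu=1)$. The *infinite-population game* is the deterministic rule
$$\text{outcome}=1\iff F_\mu(x)\le\ell .\tag{2}$$
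To justify it, fix $x$ and $\mu$. At most $\sum_i(k_i+1)^2$ pairs of agents have dependent actions, so the attendance fraction tends to $F_\mu(x)$ by Chebyshev's inequality. Unless $\ell$ is one of the countably many values $F_\mu(x)$, the finite game therefore follows Eq. (2) for any fixed number of turns, with probability tending to one.

We call a run of Eq. (2) *balanced* if the frequency of the outcome 1 tends to $1/2$. Every eventually anti-persistent run is balanced. We define $c_{\min}$ as the infimum of $c$ over all $Y$ and $w$ that give a balanced run.

The probability $\Pr(a=\alpha)$ is a nondecreasing function of $x\cdot\alpha$. Flipping one entry of $\alpha$, or exchanging two, gives
$$x_\mu=0\Rightarrow F_\mu=\tfrac12,\qquad x_\mu\le x_\nu\Rightarrow F_\mu\le F_\nu.\tag{3}$$
Thus $x_\mu=0$ produces the outcome 1, and $x$ stays nonnegative.

Let $\kappa\Phi(\kappa)$ be the expected maximum of $K$ independent $\mathrm{Bin}(\kappa,1/2)$ variables, averaged over $Y$. For Poisson $Y$, $\Phi(\kappa)$ is the limit of $A_{odd}(\kappa)/N$ in Ref. [6]. For any set $S$ of $\kappa$ histories and any $x$,
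$$\frac1\kappa\sum_{\mu\in S}F_\mu(x)\le\Phi(\kappa),\tag{4}$$
because the selected strategy is one of the $K$ visible ones. If $x$ is the indicator of $S$, then $F_\mu=\Phi(\kappa)$ for every $\mu\in S$. Applying Eq. (4) to a subset of $S$ shows that $\Phi$ is nonincreasing.

## III. Ranking Patterns in the Anti-Persistent State

### A. The alternating walk

The *alternating walk* starts at $w$, and the outcomes following each history are $1,0,1,0,\dots$. Along it $x_\mu\in\{0,1\}$, and $\kappa(t)=\sum_\mu x_\mu(t)$ counts the histories that occurred an odd number of times in the first $t$ turns. Every history occurs infinitely often, since this property passes from a history to both of its successors.

As an example, take $m=2$. From $w=00$ the outcomes are $11101000$, repeated, and $\kappa$ runs through $1,2,3,2,3,2,1,0$. From $w=11$ they begin $101110010111$, and $\kappa$ reaches 4.

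In general, put
$$\kappa^*(w)=\max_t\kappa(t),\qquad\kappa_{\min}=\min_w\kappa^*(w).$$
By Sec. II, *the game follows the alternating walk for ever if $\Phi(\kappa^*(w))>\ell$.*

### B. Rotational symmetry

Put $n=m+1$ and $J=\log_2n$. A *word* $u\in\{0,1\}^n$ is identified with its set of ones. Fix a time $t$, and let $f(\mu b)$ count the turns so far at which the history $\mu$ was followed by $b$.

Starting from any visited history, repeatedly follow the most recent exit. This leads to the current history without repetition, because the times of last visit increase. Let $\gamma$ be the path so obtained from $w$, stopped at the current history. Subtract from $f$ one occurrence of each step of $\gamma$, and call the result $C$. Then $C\ge0$ and
$$C(0\mu)+C(1\mu)=C(\mu0)+C(\mu1).\tag{5}$$

Write $\Delta_\mu=C(\mu1)-C(\mu0)$. We have removed at most the last exit from each history, so $\Delta_\mu\in\{0,1\}$. If the last exit from $\mu$ was $b$, then
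$$\Delta_\mu=b\ \text{ if $\mu$ is off }\gamma,\qquad\Delta_\mu=1-b\ \text{ if $\gamma$ leaves }\mu.\tag{6}$$

Now put $\Delta'_\mu=C(1\mu)-C(0\mu)$. Group the terms of $\sum_uC(u)^2$ first by prefix and then by suffix. With Eq. (5), this gives $\sum\Delta_\mu'^2=\sum\Delta_\mu^2$.

Next multiply Eq. (5) by $2\mu_i-1$ and sum over $\mu$. This shows that $\sum_uC(u)(2u_i-1)$ is independent of $i$, so $\sum\Delta'_\mu=\sum\Delta_\mu$.

It follows that $\sum\Delta'_\mu(\Delta'_\mu-1)=0$, and hence $\Delta'_\mu\in\{0,1\}$. By Eq. (5), $\Delta'_\mu$ and $\Delta_\mu$ have the same parity. They are therefore equal, and $C(b\mu)=C(\mu b)$. We conclude:

*The function $C$ is invariant under cyclic rotation. Changing any letter from 0 to 1 raises it by 0 or 1.*

### C. The words that have occurred

Place a word $\mu b$ on a circular tape of $n$ cells, with a head on $b$. A step in history space writes its outcome under the head and advances the head by one cell. By rotational symmetry, $C$ depends only on the contents of the tape.

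Let $Z$ consist of all rotations of $\nu0$ and $\nu1$, for the histories $\nu$ on $\gamma$, endpoints included. The last result gives $C(u)\ge C(z)-|z\setminus u|$ for all $u$ and $z$.

If $C(u)>0$, start with $u$ on the tape and follow last exits until $\gamma$ is reached. By Eq. (6), writing 1 over 0 raises $C$ by one, while writing 0 over 1 leaves it unchanged. The final tape $z\in Z$ thus has $C(z)\ge C(u)+|z\setminus u|$. Hence
$$C(u)=\max_{z\in Z}\big(C(z)-|z\setminus u|\big)\qquad\text{whenever }C(u)>0.\tag{7}$$

Next run the tape along $\gamma$, starting from $w0$. By Eq. (6), erasing a 1 now lowers $C$ by one, and no step raises it. Put $h(z)=C(z)-C(0^n)\ge0$. Since $h(w0)\le|w|$, there are at most $|w|$ erasures, and
$$h(z)\le|w|+1\qquad(z\in Z).\tag{8}$$
The tape therefore changes $O(n)$ times. It cannot stay unchanged for $n$ steps, since $\gamma$ repeats no history. So $\gamma$ has length $O(n^2)$, and $|Z|=O(n^3)$.

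In the rest of this section and in Secs. IV and V, probabilities refer to a uniform word $u$. Let $X_S=\sum_{i\in S}(2u_i-1)$, and let $X$ be the sum over all letters. By symmetry,
$$\kappa(t)=\sum_\mu\Delta_\mu+O(n^2)=\frac{2^n}{n}\,\mathbb E[XC]+O(n^2).\tag{9}$$
Here $\mathbb E[XC]$ is the mean number of zeros of $u$ whose flip raises $C$. In particular it is at least $\mathbb E[X;A]$, where by Eq. (7)
$$A=\{u:h(u)>0\}=\bigcup_{z\in Z}E_z,\qquad E_z=\{u:|z\setminus u|<h(z)\}.$$

Call a nonempty event $\{X_S\ge\theta\}$, with $\theta$ an integer, a *threshold event* with support $S$. Call it a *conjunction* if $\theta=|S|$. Each nonempty $E_z$ is a threshold event with support $z$.

**Result 1.** *If $|w|\le4J$, then up to probability $O(n^{-2})$ the set $A$ is the union of all rotations of $O(J^2)$ threshold events with supports of size $O(J)$. If $w=0^m$, these events are conjunctions.*

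*Proof.* Up to rotation, each $z\in Z$ is a tape $T$ met along $\gamma$, or such a tape with one cell flipped.

Discard those arising from tapes with more than $41J$ ones. For them $|z|\ge40J$, and by Eq. (8) the event $E_z$ forces $X_z\ge0.8|z|$. We use Hoeffding's inequality [16]: a sum of $r$ signs, sampled independently or without replacement, deviates from its mean by $\eta r$ in a given direction with probability at most $e^{-\eta^2r/2}$. It gives $\Pr(E_z)\le n^{-6}$, so the total loss is $O(n^{-3})$.

After $j$ changes the tape has at least $j-|w|$ ones, so only $O(J)$ tapes remain. Each gives $O(J)$ words of the form $T$ or $T\setminus\{i\}$.

It remains to treat $z=T\cup\{i\}$ with $i\notin T$. If $h(z)=h(T)$, then $E_z\subseteq E_T$, and $z$ is redundant. Otherwise
$$E_z=E_T\cup\{|T\setminus u|=h(T),\ u_i=1\}.$$
Keep $\lceil4J\rceil$ such cells $i$, or all of them if there are fewer. A lost word vanishes at every kept cell, so the loss is at most $n^{-4}$ per tape and rotation. The last assertion follows from Eq. (8). ∎

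## IV. Excess of Ones in a Union of Local Events

### A. A general bound

**Result 2.** *Let $G$ be the complement of a union of increasing events, each depending on at most $d\ge1$ letters. If $\Pr(G)=q$, then*
$$0\le-\mathbb E[X;G]\le8d\,q\ln(e/q).$$

*Proof.* We may assume $q>0$. For $u\in G$, call a zero *pivotal* if flipping it takes $u$ out of $G$. Let $\beta(u)$ count these zeros. Since $G$ is decreasing, $-\mathbb E[X;G]=\mathbb E[\beta;G]$.

Flip a set of $r$ pivotal zeros. As long as any of them remains flipped, the word lies outside $G$, and the first event that holds depends on a flipped letter. Naming that letter and restoring it takes one of at most $d$ choices. So $u$ can be recovered in $r$ such steps, and $\mathbb E[\binom\beta r;G]\le d^r$.

For $\beta\ge r$ we have $\binom\beta r\ge(\beta/r)^r$. Hölder's inequality now gives
$$\mathbb E[\beta;G]\le rq+rd\,q^{1-1/r}.$$
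Take $r=\lceil\ln(e/q)\rceil$. ∎

### B. The sharp constant

**Result 3.** *Let $A$ be the union of all rotations of $O(J^2)$ threshold events with supports of size $O(J)$. Suppose that $q=1-\Pr(A)$ is at least a fixed $q_0>0$. Then, uniformly,*
$$\mathbb E[X;A]\ge\big(q\ln(1/q)-o(1)\big)J.$$
*If all the events are conjunctions, equality holds up to $o(J)$.*

*Proof.* Write $\Lambda$ for any factor $J^{O(1)}$. List the events as $E_i=\{X_{S_i}\ge\theta_i\}$, for $1\le i\le M$, with $M\le n\Lambda$. Each letter lies in at most $\Lambda$ supports.

*Step 1: each event is rare.* A greedy choice gives at least $n/|S_i|^2$ disjoint rotations of $S_i$. The corresponding events are independent, and all fail with probability at least $q_0$. Thus $\Pr(E_i)\le\Lambda/n$, and in particular $\theta_i>0$.

Prescribing $\theta_i$ ones and a nonnegative sum on the rest of $S_i$ shows that $\Pr(E_i)\ge2^{-\theta_i-1}$. Hence
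$$\theta_i\ge J-O(\ln J).\tag{10}$$

*Step 2: local contributions add.* Let $G_i$ be the event that $E_1,\dots,E_i$ all fail. Put $g_i=\Pr(G_i)\ge q_0$ and $D_i=-\mathbb E[X\mid G_i]$. By the Cauchy–Schwarz inequality, $D_i=O(\sqrt n)$.

Call $j<i$ a *neighbor* of $i$ if $S_j$ meets $S_i$. Let $H_i$ be the event that $E_i$ holds and all its neighbors fail. It depends on the union $U_i$ of $S_i$ and the neighbors' supports, and $|U_i|\le\Lambda$. Let $R_i$ be the event that all $E_j$ with $j<i$ and $S_j\cap U_i=\emptyset$ fail. It is independent of the letters in $U_i$.

The event $R_i$ contains $G_{i-1}$, and the difference has probability at most $\Lambda/n$. Likewise $H_i\cap R_i$ contains $E_i\cap G_{i-1}$. On that difference, $E_i$ holds together with one of at most $\Lambda$ events independent of it, so its probability is at most $\Lambda/n^2$.

We also have $|X|\le J\sqrt n$ outside an event of probability $2e^{-J^2/2}$. Therefore
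$$\Pr(E_i\cap G_{i-1})=g_{i-1}\Pr(H_i)+O(\Lambda n^{-2}),$$
$$\mathbb E[X;E_i\cap G_{i-1}]=g_{i-1}\big(\mathbb E[X_{U_i};H_i]-\Pr(H_i)D_{i-1}\big)+O(\Lambda n^{-3/2}).$$
Since $G_i=G_{i-1}\setminus E_i$, these give
$$g_i=g_{i-1}(1-\Pr(H_i))+O(\Lambda n^{-2}),\qquad D_i=D_{i-1}+\mathbb E[X_{U_i};H_i]+O(\Lambda n^{-3/2}).$$
Summing over $i$, we obtain
$$\ln(1/q)=\sum_i\Pr(H_i)+o(1),\qquad D_M=\sum_i\mathbb E[X_{U_i};H_i]+o(1).\tag{11}$$
As $\mathbb E[X;A]=qD_M$, it remains to compare the two sums.

*Step 3: only almost coincident neighbors matter.* By Eq. (10), there is a fixed $\eta>0$ with $\theta_j\ge2\eta|S_j|$ for all $j$. Put $W=S_j\setminus S_i$.

Given $E_j$ and the value of $X_{S_j}$, the signs in $W$ are a sample without replacement with mean at least $2\eta$. Given $E_i$, they are independent and fair. Split according to whether $X_W\le\eta|W|$. Hoeffding's inequality gives
$$\Pr(E_i\cap E_j)\le\big(\Pr(E_i)+\Pr(E_j)\big)e^{-\eta^2|W|/2}.$$

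Define $H_i^*$ like $H_i$, but using only the neighbors with $|S_j\setminus S_i|\le\sqrt J$. Then $\Pr(H_i^*\setminus H_i)\le\Lambda n^{-1}e^{-\eta^2\sqrt J/2}$. Since $|X_{U_i}|\le\Lambda$, Eq. (11) also holds with $H_i^*$ in place of $H_i$.

*Step 4: the local excess.* Fix the letters in $S_i$ so that $E_i$ holds. The event $H_i^*$ then has the form treated in Result 2, with $d=\sqrt J$. We use that result together with the inequality $\rho\ln(e/\rho)\le y\rho+e^{-y}$, taking $y=J^{1/4}$. Averaging over the fixed letters gives
$$\mathbb E[X_{U_i};H_i^*]\ge(\theta_i-8J^{3/4})\Pr(H_i^*)-8\sqrt J\,e^{-J^{1/4}}\Pr(E_i).$$
The last terms sum to $o(1)$. Equations (10) and (11) now prove the lower bound.

For conjunctions, the letters outside $S_i$ contribute at most zero, by Result 2. Hence $\mathbb E[X_{U_i};H_i^*]\le|S_i|\Pr(H_i^*)$. The events with $|S_i|>J+\sqrt J$ contribute at most $n\Lambda2^{-J-\sqrt J}=o(1)$ in total. Equation (11) gives the matching upper bound. ∎

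## V. The Smallest Peak Number of Ranks

**Result 4.** *For $w=0^m$, uniformly in $0\le t<2^n$ and with $q=1-t/2^n$,*
$$\kappa(t)=\frac{2^n\log_2n}{n}\Big(q\ln\frac1q+o(1)\Big).\tag{12}$$
*No initial history has an asymptotically smaller peak:*
$$\kappa_{\min}\sim\kappa^*(0^m)\sim\frac{2^n\log_2n}{e\,n}.\tag{13}$$

*Proof.* We treat three cases.

*The all-zero history.* By Martin's theorem [8], the first $2^n$ turns use every word once. The walk is then back in its initial state. For $t<2^n$, $C$ is thus the indicator of $A$, and $1-\Pr(A)=q+O(n^22^{-n})$.

Replace $A$ by the union given by Result 1. This changes $\mathbb E[X;A]$ by $O(1/n)$. For $q\ge q_0$, Eq. (12) follows from Eq. (9) and Result 3. For $q<q_0$, Result 2 bounds $\mathbb E[X;A]/J$ by $O(q_0\ln(e/q_0))+o(1)$. Letting $q_0\to0$ proves Eq. (12) throughout. The maximum of $q\ln(1/q)$ is $1/e$, which gives the value of $\kappa^*(0^m)$.

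*Histories with $|w|\le4J$.* Choose a time at which exactly $\lfloor(1-1/e)2^n\rfloor$ different words have occurred. Then $C$ vanishes somewhere, so $C(0^n)=0$ and $A=\{C>0\}$. Hence $1-\Pr(A)=1/e+o(1)$. Results 1 and 3 give $\mathbb E[XC]\ge(1/e-o(1))J$, uniformly in $w$, and Eq. (9) gives the required bound.

*Histories with $|w|>4J$.* Choose a return to $w$ at which $f(w0)=f(w1)=j>n$. The path $\gamma$ has no steps, and $C$ is positive everywhere. Equation (7) becomes $C(u)=j-d(u)$, where $d(u)$ is the minimum of $|z\setminus u|$ over the rotations $z$ of $w0$.

For a minimizing $z$, flipping any of the $d(u)$ zeros in $z\setminus u$ raises $C$. The expected maximum of $n$ sums, each of $|w|$ independent fair signs, is at most $\sqrt{2|w|\ln n}$. Therefore
$$\mathbb E[XC]\ge\mathbb E\,d\ge\frac{|w|}2-\sqrt{\frac{|w|\ln n}{2}}\ge\frac{|w|}5>\frac Je.\tag{14}$$
Equation (9) completes the proof. ∎

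For $w=0^m$, exchanging 0 and 1 in the first $2^n$ outcomes gives the lexicographically least de Bruijn sequence of order $n$ (see Sec. 1 of Ref. [9]). Its discrepancy is the largest absolute difference between the numbers of zeros and ones in a prefix, and this equals $\kappa^*(0^m)$. So *Conjecture 1 of Cooper and Heitsch holds, with constant $1/e$ for logarithms to base 2.*

## VI. Application: The Least Connectivity

### A. Loss of balance is permanent

A game that leaves the alternating walk might conceivably become balanced later, with different scores. The next result excludes this in the range that we need.

**Result 5.** *Let $m\ge2$, and suppose that*
$$\ell-\tfrac12\ge8\big(\Phi(2^m-1)-\tfrac12\big).\tag{15}$$
*Then the run from $w$ is balanced if and only if $\Phi(\kappa^*(w))>\ell$.*

*Proof.* Sufficiency was noted in Sec. III A. For necessity, put $\xi=\min_\nu x_\nu$. We first show that
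$$x_\mu\le2\xi\ \Longrightarrow\ F_\mu(x)\le\ell.\tag{16}$$

Take two other histories $\nu\ne\nu'$, and fix all entries of $\alpha$ except those at $\mu,\nu,\nu'$. On the resulting three-dimensional cube, $\Pr(a=\alpha)$ is a nonnegative combination of indicators of sets $\{x\cdot\alpha\ge\theta\}$. Each such set is increasing. Its contribution to $2F_\mu-1$ is its weight times its number of boundary edges in direction $\mu$, and likewise for $\nu$ and $\nu'$.

There are at most four boundary edges in direction $\mu$. If there are none in the other two directions, the set depends only on $\alpha_\mu$. It is then empty or the whole cube, because $x_\mu\le x_\nu+x_{\nu'}$ forces it to contain $011$ whenever it contains $100$. Hence
$$F_\mu-\tfrac12\le4\big[(F_\nu-\tfrac12)+(F_{\nu'}-\tfrac12)\big].$$
Averaging over $\nu,\nu'$ and using Eqs. (4) and (15) proves Eq. (16).

Now suppose that $\Phi(\kappa^*(w))\le\ell$. The game follows the alternating walk up to the first time $t_0$ with $\kappa(t_0)\ge1$ and $\Phi(\kappa(t_0))\le\ell$.

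Whenever $x$ has at least $\kappa(t_0)$ nonzero entries and $x_\mu=1$, Eqs. (3) and (4) give $F_\mu\le\ell$. By induction, no entry returns to zero after $t_0$. So every history that occurs after $t_0$ keeps $x_\mu\ge1$ from then on.

Assume that the run is balanced. Then $\sum_\mu x_\mu(t)=o(t)$, so every $x_\mu(t)$ is $o(t)$. Let $V_\mu(t)$ count the occurrences of $\mu$. For a string $\nu$ of $m-1$ letters and a letter $b$,
$$V_{\nu b}=\tfrac12(V_{0\nu}+V_{1\nu})+o(t).$$
Iterating $m$ times gives $V_\mu(t)=t/2^m+o(t)$. In particular, $\xi(t)\ge1$ eventually. For large $t$, every history also occurs more than $2\xi(t)$ times between $t$ and $3t/2$.

By Eq. (16), $\xi$ never decreases. After time $t$, an entry that is at most $2\xi(t)$ rises whenever its history occurs, and a larger entry cannot fall below $2\xi(t)$. Thus $\xi(\lceil3t/2\rceil)\ge2\xi(t)$ for all large $t$. This makes $\xi$ grow faster than linearly, which contradicts $\xi(t)\le t$. ∎

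### B. The threshold

Let $B$ be the maximum of $K$ binomial variables, as in the definition of $\Phi$. For $\lambda\ge0$, Jensen's inequality gives
$$e^{\lambda\kappa\Phi(\kappa)}\le\mathbb E\,e^{\lambda B}\le s(c+1)\Big(\frac{1+e^\lambda}2\Big)^\kappa.$$
Optimizing over $\lambda$, we find for every degree distribution
$$\kappa\,I(\Phi(\kappa))\le\ln[s(c+1)].\tag{17}$$

Conversely, let $Y$ be Poisson, let $\kappa$ be large, and put $j=\lfloor\ell\kappa\rfloor+2$. One binomial variable equals $j$ with probability $\pi_j\ge e^{-\kappa I(j/\kappa)}/(\kappa+1)$. Using one strategy of each neighbor gives $\kappa\Phi(\kappa)\ge j(1-e^{-c\pi_j})$. This exceeds $\ell\kappa$ once $c\pi_j\ge\ln\kappa$. So there is a constant $b_\ell$ such that
$$\ln c\ge\kappa I(\ell)+b_\ell\ln\kappa\ \Longrightarrow\ \Phi(\kappa)>\ell.\tag{18}$$

With $\kappa=2^m$, these two bounds give the form of the criterion of Ref. [6] quoted in the Introduction. With $\kappa=\kappa_{\min}$, they give our main result.

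**Result 6.** *Fix $s$ and $\ell\in(1/2,1)$. In the infinite-population game with zero initial scores, as $m\to\infty$,*
$$\ln c_{\min}=I(\ell)\,\kappa_{\min}+O(m)\sim\frac2e\,I(\ell)\,\frac{2^m\log_2m}{m}.$$
*The asymptotic value is attained by Poisson degrees and $w=0^m$, with anti-persistence from the first turn.*

*Proof.* The upper bounds follow from Eqs. (13) and (18), together with Sec. III A.

For the lower bound, suppose that $\ln[s(c+1)]<I(\ell)\kappa_{\min}$. Equation (17) gives $\Phi(\kappa^*(w))<\ell$ for every $w$. Since $\kappa_{\min}=o(2^m)$, it also gives $\Phi(2^m-1)\to1/2$, uniformly in $Y$. Thus Eq. (15) holds for large $m$, and by Result 5 no run is balanced. ∎

## VII. Discussion and Extension to Unconnected Populations

The same argument gives the largest resource level at which an unconnected population can be balanced. Take $c=0$ and $s=2$. The central limit theorem gives $\Phi(\kappa)-\frac12\sim1/(2\sqrt{\pi\kappa})$. Since $\kappa_{\min}=o(2^m)$, every $\ell\ge\Phi(\kappa_{\min})$ satisfies Eq. (15) when $m$ is large. For such $m$, some initial history gives a balanced run exactly when $\ell<\Phi(\kappa_{\min})$, and
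$$\Phi(\kappa_{\min})-\frac12\sim\sqrt{\frac{e\,m}{8\pi\,2^m\log_2m}}.$$
This window is wider, by a factor of order $\sqrt{m/\log m}$, than the one given by $\kappa=2^m$.

The gain requires a suitable initial history. For a typical $w$, Eqs. (9) and (14) give $\kappa^*(w)\ge(\frac12-o(1))2^m$. For $w=1^m$, Eq. (7) at a late return with $x_w=1$ gives $C(u)=|u|+\text{const}$, so $\kappa$ does reach $2^m$. The criterion of Ref. [6] is therefore the right one if anti-persistence from the first turn is required for every initial history.

The asymptotic formulas take $N\to\infty$ before $m\to\infty$, and are not numerical predictions for the $N=101$ simulations of Ref. [6]. The reduction of the peak is nevertheless visible at small memory: $\kappa^*(0^m)=2,3,5,8,12$ for $m=1,\dots,5$. Our lower bound does not cover nonzero initial scores or networks with dominant hubs, and we leave open whether either can lower Eq. (1).
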